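# Retraining Schedules for Unknown Learning Curves: An Inverse-Ackermann Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A retraining schedule can be optimized once the learning curve is known, but a deployed system sees only the losses of the models it has trained. How much does it cost not to know the curve? We determine this cost for i.i.d. streams of length $T$ when each update has a price $\lambda$, assuming only that the expected learning curve is non-increasing. For $1\le\lambda\le T/\log T$, the optimal competitive ratio of a risk-driven full-prefix rule against the best schedule designed for the true curve is
$$\Theta\big(\mathrm{Ack}^{-1}(T)+\log^*T-\log^*\lambda\big),$$
where $\mathrm{Ack}^{-1}$ is the inverse Ackermann function. The ratio is thus $\Theta(\log^*T)$ at a constant price and $\Theta(\mathrm{Ack}^{-1}(T))$ at a polynomial price. The lower bound holds for randomized rules, realizable data, and an ERM oracle. We also identify its cause. If the oracle ignores the order of its input and draws fresh randomness at each call, a simple threshold rule is within a universal constant of the best schedule, for every curve and every price.

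## 1 Introduction

The value of retraining a model depends on how much better its replacement will be. This is described by the learning curve, which the operator of a model discovers only by paying for retraining. We therefore ask: *can a rule that watches its own losses do as well as a schedule designed with full knowledge of the learning curve?*

We work in the framework of Sima et al. (2026). Samples arrive over $T$ rounds, and an update replaces the deployed predictor by the output of a black-box oracle on all past data. Those authors design schedules for known power-law curves and give an adaptive rule for an unknown exponent. They also prove a no-free-lunch theorem: with a hard cap on updates and one reactive distribution change, every universal full-prefix rule can lose a polynomial factor.

We charge a price $\lambda$ per update instead, and allow *every* non-increasing expected learning curve. The problem then resembles ski rental, which suggests a constant competitive ratio: keep a model until it has lost about $\lambda$, then replace it. However, only the *expected* curve is monotone. The rule's update times depend on the quality of its earlier models, and that quality may be correlated with the times at which the oracle will perform badly. A rule can therefore be led from one unusually poor model to the next, while a fixed schedule almost never meets one. We determine how long this can continue.

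**Our Contributions.** We obtain the optimal competitive ratio up to universal constants.

| Oracle | Price | Optimal ratio |
|---|---|---|
| Symmetric | $\lambda\ge1$ | $\Theta(1)$ |
| Arbitrary | $\lambda=\Theta(1)$ | $\Theta(\log^*T)$ |
| Arbitrary | $\log T\le\lambda\le T/\log T$ | $\Theta(\mathrm{Ack}^{-1}(T))$ |

Theorem 3.1 analyzes a threshold rule. Its ratio is $O(\log^*T)$ for every oracle and $O(1)$ for symmetric oracles. Theorem 3.4 improves the general bound with a rule that deliberately retrains early, at times on which different realizations of the stream tend to agree. Theorem 3.5 gives a matching lower bound over the whole range $1\le\lambda\le T/\log T$.

For power laws, these results give cost $O(T^{1-\alpha}+\lambda\log\log T)$ without knowledge of $\alpha$, assuming only an upper bound on the expected curve (Corollary 3.2). The adaptive guarantee of Sima et al. (2026, Theorem 3.6) requires two-sided high-probability bounds on the realized curve and loses polylogarithmic factors.

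**Related Work.** The oracle model, risk-driven rules, and the fixed-design benchmark come from Sima et al. (2026). Priced retraining is studied by Žliobaitė et al. (2015), Mahadevan & Mathioudakis (2023), and Regol et al. (2025). The latter two compare online rules experimentally with the best schedule in hindsight, and Mahadevan & Mathioudakis include threshold rules. Work on limited switching (Cesa-Bianchi et al., 2013; Altschuler & Talwar, 2018) measures regret against a fixed action rather than a schedule. Balancing accumulated loss against a fixed price is classical in ski rental and TCP acknowledgment (Karlin et al., 1988; Dooly et al., 2001).

Our hierarchy of preferred update times adapts an idea from range queries and interval stabbing (Yao, 1982; Alon & Schieber, 1987; Alon et al., 2008). The nested intervals in our lower bound resemble the large sets of Ketonen & Solovay (1981). The symmetric case uses a known variance inequality (Efron & Stein, 1981; Dembo et al., 2001), whose short proof we include.

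## 2 Problem Formulation

The samples $Z_t=(X_t,Y_t)$ are i.i.d. from a distribution $\mu$, and the loss $\ell$ takes values in $[0,1]$. An *oracle* $\mathcal O$ maps a finite sequence of samples to a predictor. It may use randomness independent of the data. Let $\hat h_t=\mathcal O(Z_1,\dots,Z_t)$, and define the realized and expected learning curves
$$L(t)=\mathbb E_{(X,Y)\sim\mu}\big[\ell(\hat h_t(X),Y)\big],\qquad \bar L(t)=\mathbb E[L(t)].$$
An environment $(\mu,\ell,\mathcal O)$ is *monotone* if $\bar L$ is non-increasing.

**Protocol 1** Full-prefix retraining at price $\lambda\ge1$

1. Deploy $\hat h_0$ and pay $\lambda$.
2. For $t=1,\dots,T$:
   - Incur the loss of the deployed predictor on $Z_t$.
   - If $t<T$ and the rule $\Phi$ requests an update, deploy $\hat h_t$ and pay $\lambda$.

We write $\mathrm{Cost}(\Phi)$ for the expected sum of all losses and payments.

**Risk-driven update.** A *risk-driven* rule knows $T$ and $\lambda$ and observes the losses of the deployed predictor on all samples so far. It may remember its observations and may randomize. It has no other access to the oracle or the data.

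**Benchmark.** The best schedule designed from $\bar L$ has cost
$$\mathrm{OPT}=\min_{S\ge0}\ \min_{0=\tau_0<\dots<\tau_{S+1}=T}\ \sum_{i=0}^{S}\big[\lambda+(\tau_{i+1}-\tau_i)\bar L(\tau_i)\big].\tag{1}$$
We study $\mathrm{CR}(T,\lambda)=\inf_\Phi\sup\mathrm{Cost}(\Phi)/\mathrm{OPT}$, where the infimum is over risk-driven rules and the supremum is over monotone environments.

**Symmetric oracles.** An oracle is *symmetric* if it uses independent randomness in different calls and its output distribution is invariant under permutations of its input. Shuffling the input and redrawing the seed before each call makes any oracle symmetric, and leaves $\bar L$ unchanged.

**Notation.** We assume $T\ge4$. Logarithms are in base two, and $\log^*x$ is the number of applications of $\log$ needed to bring $x$ to at most one. Define
$$A_1(j)=2^j,\qquad A_{k+1}(0)=1,\qquad A_{k+1}(j+1)=A_k(A_{k+1}(j)).$$
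By induction, each $A_k(j)$ is a power of two, $A_k(j+1)\ge2A_k(j)$, and $A_{k+1}\ge A_k$. We put
$$A_k^{-1}(x)=\min\{j\ge0:A_k(j)\ge x\},\qquad \mathrm{Ack}^{-1}(T)=\min\{k\ge1:A_k(k)\ge T\}.$$

*Remark 2.1.* A hard cap of $S\ge1$ updates forces a polynomial ratio even for deterministic curves. Let $T=\rho^{S+1}$ with an integer $\rho\ge2$. On the curve $L\equiv1$, a capped rule skips some fixed window $[\rho^j,\rho^{j+1})$ with probability at least $1/(S+1)$. If the curve instead drops from one to zero at $\rho^j$, the rule loses at least $\rho^{j+1}/(S+1)$ in expectation, whereas a single update achieves $\rho^j$.

## 3 Main Results

We give two algorithms, followed by the lower bound. Complete proofs are in Appendices A–D.

### 3.1 Threshold Schedule

Our first rule follows the doubling schedule, but skips an update whenever the recent loss is small compared with its price.

**Algorithm 1** Threshold schedule

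1. **Input:** Price $\lambda$.
2. Update at time $1$.
3. At each time $t=2,4,8,\dots$, update if the total loss in rounds $t/2+1,\dots,t$ is at least $\lambda/2$.

**Theorem 3.1.** *There is a universal constant $C$ such that, in every monotone environment and for every $\lambda\ge1$, Algorithm 1 satisfies:*

*(i) **Arbitrary oracles.** $\mathrm{Cost}\le C\log^*T\cdot\mathrm{OPT}$.*

*(ii) **Symmetric oracles.** $\mathrm{Cost}\le C\cdot\mathrm{OPT}$.*

*Both bounds hold without monotonicity if $\bar L$ is replaced in (1) by any non-increasing upper bound.*

*Sketch of Proof.* It suffices to count the updates made during one epoch of the optimal schedule. Suppose that the rule updates $d$ doublings before the epoch ends. Markov's inequality and a union bound over $d$ show that the new model lasts until $O(\log d)$ doublings before the end. Iterating gives (i). For symmetric oracles, models trained at very different sample sizes are nearly independent, so the union bound is unnecessary. ∎

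Sima et al. (2026, Theorem 3.3(i)) show that for a curve bounded by $ct^{-\alpha}$, with $0<\alpha<1$, and every $S$, some fixed schedule with at most $S$ updates has risk $O_{\alpha,c}(T^{(1-\alpha)/(1-\alpha^{S+1})})$. Applying this to the curve $\min\{1,ct^{-\alpha}\}$ gives the following.

**Corollary 3.2.** *Suppose that $\bar L(t)\le ct^{-\alpha}$ for $t\ge1$, with unknown $c$ and $0<\alpha<1$. With shuffling and fresh seeds, Algorithm 1 has cost*
$$O_{\alpha,c}\Big(\min_{S\ge0}\Big\{\lambda(S+1)+T^{\frac{1-\alpha}{1-\alpha^{S+1}}}\Big\}\Big)=O_{\alpha,c}\big(T^{1-\alpha}+\lambda\log\log T\big).$$

*Remark 3.3.* Theorem 3.1 also has a budget form. Suppose that in a monotone environment some fixed schedule with $S$ updates has risk at most $R$, where $R\ge S+1$. With $\lambda=R/(S+1)$, part (ii) gives risk $O(R)$ with $O(S+1)$ expected updates. The rule needs only this one number about the curve.

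### 3.2 Look-Ahead Schedule

When $\lambda$ is large, a rule can foresee that its model will become too costly about $\log\lambda$ doublings in advance. We use this warning to choose the update time.

We call time $2^u$ *position* $u$, and write $I_v$ for the rounds in $(2^{v-1},2^v]$. For $v>u$, let $\hat L_{u,v}$ be the average loss of $\hat h_{2^u}$ on $I_v$. Given an integer $0\le q\le\log\lambda$, define the *reach*
$$r(u)=\min\big\{s>u:\ 2^s\,\hat L_{u,\max\{u+1,\,s-q\}}\ge\lambda\big\},\tag{2}$$
with $\min\emptyset=\infty$. Its value becomes known at position $\max\{u+1,r(u)-q\}$. Algorithm 1 uses $q=0$ and moves from $u$ to $r(u)$.

**Algorithm 2** Look-ahead schedule

1. **Input:** Horizon $T$, price $\lambda$.
2. **Initialize:** $q=\lfloor\log\lambda\rfloor$, $K=\mathrm{Ack}^{-1}(T)$, $k=0$, $u=0$.
3. Repeat until the stream ends:
   - Update at position $u$, and wait until $r=r(u)$ is known.
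   - Let $w=\min\{r-u,\ q+1\}$.
   - If $k=0$, let $D=1$. Otherwise, let $D$ be the largest number $A_k(j)$, $j\ge0$, that is at most $w$.
   - Set $u\leftarrow D\lfloor r/D\rfloor$ and $k\leftarrow(k+1)\bmod(K+1)$.

The new position is at least $r-w+1=\max\{u+1,r-q\}$, so it never lies in the past.

**Theorem 3.4.** *There is a universal constant $C$ such that, in every monotone environment and for every $1\le\lambda\le T$, Algorithm 2 satisfies*
$$\mathrm{Cost}\le C\big(\mathrm{Ack}^{-1}(T)+\log^*T-\log^*\lambda\big)\cdot\mathrm{OPT}.$$

*Sketch of Proof.* The union bound in Theorem 3.1 pays for every position at which the rule might update. Rounding down to a coarse grid leaves fewer such positions, and so gives a stronger guarantee for the next model. That guarantee in turn permits rounding with a sparser family of grids. After step $k$ of a cycle, a model trained $d$ doublings before the end of the epoch reaches to within about $A_k^{-1}(d)$ of the end. One cycle therefore suffices, once the end is within the look-ahead range. Entering that range takes about $\log^*T-\log^*\lambda$ updates. ∎

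### 3.3 A Sharp No Free Lunch Theorem

Both terms in Theorem 3.4 are necessary, even when the distribution and the hypothesis class are known and only the oracle's tie-breaking is hidden.

**Theorem 3.5.** *There are a universal $c>0$, a binary class $\mathcal H$, and a realizable distribution $\mu$ with the following property under the 0–1 loss. For every $1\le\lambda\le T/\log T$ and every risk-driven rule $\Phi$, some deterministic ERM oracle has a non-increasing expected learning curve and satisfies*
$$\mathrm{OPT}\le9\lambda,\qquad \mathrm{Cost}(\Phi)\ge c\lambda\big(\mathrm{Ack}^{-1}(T)+\log^*T-\log^*\lambda\big).$$
*Consequently, $\mathrm{CR}(T,\lambda)=\Theta(\mathrm{Ack}^{-1}(T)+\log^*T-\log^*\lambda)$ in this range.*

*Sketch of Proof.* The first sample selects a staircase-shaped realized curve on which every rule pays $\lambda$ for each of $k$ steps. We set this curve to zero on a collection of holes, which makes its expectation so small that three fixed updates suffice. The holes have random scales, so the rule is likely to miss them and to behave as on the intact staircase. Two constructions give the two terms. One places the steps along a path in a tree of Ackermann size. The other hides each step until shortly before it becomes costly. ∎

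*Remark 3.6.* The staircase can equally be selected by a random seed that is reused across calls. The resulting oracle ignores the order of its input. Thus neither requirement in the definition of a symmetric oracle can be dropped from Theorem 3.1(ii).

## 4 Conclusion and Discussion

With priced updates, ignorance of the learning curve costs a factor that is unbounded but grows extremely slowly. The lower bound is asymptotic: it rules out a universal constant, but does not predict a large gap at practical horizons. The practical consequence lies in the upper bounds. A threshold rule with shuffling and fresh seeds is within a constant of the best fixed schedule for every monotone curve.

Our guarantees concern expected cost on stationary streams, and their benchmark is a fixed schedule. We leave open the optimal ratio when the seed is frozen but the rule may train on arbitrary subsets, as well as the corresponding question under distribution shift.

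## A Preliminaries for the Upper Bounds

Extend the stream indefinitely and draw the oracle's randomness for every sample size in advance. Then $r(u)$ is defined for every $u$, whether or not an update occurs there. Let $\mathcal F_u$ be generated by the samples and the oracle's randomness up to time $2^u$, and let $U$ be the set of update positions with $2^u<T$. For both algorithms, $\{u\in U\}\in\mathcal F_u$, and consecutive update positions $u<u'$ satisfy
$$r(u)-q\le u'\le r(u).\tag{3}$$

Appendices A–C use only that $\bar L$ is non-increasing and $\mathbb E[L(t)]\le\bar L(t)$. This accounts for the last sentence of Theorem 3.1.

We say that *test $s$ fires* if the inequality in (2) holds for $s$.

**Lemma A.1.** *Fix $u$ and let $y_s=2^sL(2^u)/\lambda$. Conditionally on $\mathcal F_u$:*

*(a) Test $s>u$ fires with probability at most $y_s$, and fails to fire with probability at most $e^{1/2-y_s/4}$.*

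*(b) The expected loss of $\hat h_{2^u}$ on the rounds $(2^u,2^{r(u)}]$ is at most $2^uL(2^u)+14\lambda$.*

*Proof.* (a) Let $v=\max\{u+1,s-q\}$, and let $\Sigma$ be the total loss of $\hat h_{2^u}$ on $I_v$. The test fires exactly when $\Sigma\ge\theta:=\lambda2^{v-1-s}$. We have $\theta\ge\lambda2^{-q-1}\ge1/2$, and $\Sigma$ has mean $\theta y_s$. Markov's inequality gives the first bound.

Since $e^{-x}\le1-x/2$ on $[0,1]$, independence of the losses gives
$$\Pr(\Sigma<\theta)\le e^\theta\,\mathbb E[e^{-\Sigma}]\le e^{\theta(1-y_s/2)}.$$
This implies the second bound when $y_s\ge2$. For $y_s<2$ that bound is trivial.

(b) The interval $I_{u+1}$ contributes $2^uL(2^u)$. For $s>u$, the interval $I_{s+1}$ contributes only if test $s$ fails to fire, and this event is independent of the samples in $I_{s+1}$. Since $y_s=2(y_s-y_{s-1})$, these intervals contribute at most
$$\lambda\sqrt e\sum_sy_se^{-y_s/4}\le2\lambda\sqrt e\int_0^\infty e^{-y/4}\,dy<14\lambda.\qquad∎$$

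A *block* is an integer interval $B=[a,N)$, with $0\le a<N\le\log T$, such that $2^{N+1}\bar L(2^u)\le\lambda$ for all $u\in B$.

**Lemma A.2.** *If $\mathbb E|U\cap B|\le\kappa$ for every block $B$, then $\mathrm{Cost}\le(15\kappa+64)\,\mathrm{OPT}$.*

*Proof.* Take an optimal schedule in (1) and put $c_i=(\tau_{i+1}-\tau_i)\bar L(\tau_i)$. Consider the positions $u$ with $\tau_i\le2^u<\tau_{i+1}$. If there are at least two, they form an interval $[a,b]$ and $\tau_{i+1}-\tau_i\ge2^{b-1}$. Hence $\bar L(2^u)\le2^{1-b}c_i$ on this interval.

For $N=b-2-\lceil c_i/\lambda\rceil$, the interval $[a,N)$ is therefore empty or a block, and at most $4+c_i/\lambda$ positions remain. Summing over $i$,
$$\mathbb E|U|\le\sum_i(\kappa+4+c_i/\lambda)\le(\kappa+4)\,\mathrm{OPT}/\lambda.$$

By (3) and Lemma A.1(b),
$$\mathrm{Cost}\le\lambda+1+\sum_{u:\,2^u<T}2^u\bar L(2^u)+15\lambda\,\mathbb E|U|.$$
Monotonicity bounds the sum by $2\sum_{t<T}\bar L(t)\le2\,\mathrm{OPT}$. Also $\lambda+1\le2\,\mathrm{OPT}$, and the claim follows. ∎

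Fix a block $B=[a,N)$ for the rest of Appendices A–C. For $u\in B$, define
$$d(u)=N-u,\qquad e(u)=N-r(u),\qquad V_u=2^{N+1}L(2^u)/\lambda.$$
Thus $d(u)$ is the distance to the end of the block, and $e(u)$ is the amount by which the model's reach falls short of the end. We have $\mathbb E[V_u]\le1$. Summing the first bound of Lemma A.1(a) gives, for every integer $x$,
$$\Pr(e(u)\ge x\mid\mathcal F_u)\le2^{-x}V_u,\qquad \Pr(e(u)\ge x)\le2^{-x}.\tag{4}$$

**Lemma A.3.** *There is a random integer $G\ge0$ with $\mathbb E[G]\le4$ such that, for all $u\in B$ and all integers $k\ge1$ and $j,m\ge0$,*
$$A_k(j)\text{ divides }u\ \text{ and }\ d(u)\le2^mA_k(j)\quad\Longrightarrow\quad e(u)\le k+j+2m+G.\tag{5}$$

*Proof.* Let $G$ be the least nonnegative integer with this property. For each triple $(k,j,m)$, at most $2^m$ positions satisfy the premise. By (4),
$$\Pr(G>g)\le\sum_{k,j,m}2^m\,2^{-(k+j+2m+g+1)}=2^{1-g}.$$
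Sum over $g\ge0$. ∎

Taking $k=1$, $j=0$, and $m=\lceil\log d(u)\rceil$ yields
$$e(u)\le2\log d(u)+3+G.\tag{6}$$

**Lemma A.4.** *Let $M=8(q+G+8)$. At most $1+\max\{0,\log^*T-\log^*(q+8)\}$ positions $u\in U\cap B$ have $d(u)>M$.*

*Proof.* Let $u<u'$ be consecutive updates of this kind. By (3) and (6),
$$d(u')\le2\log d(u)+3+G+q\le2\log d(u)+d(u')/2.$$
Since $d(u)\ge64$, it follows that $d(u')/8\le\frac12\log d(u)\le\log(d(u)/8)$. So $\log^*(d/8)$ drops by at least one at each step. It starts at no more than $\log^*T$ and stays at least $\log^*(q+8)$. ∎

## B Proof of Theorem 3.1

Here $q=0$, and the update after $u$ is at $r(u)$.

**Arbitrary oracles.** Lemma A.4 gives $|U\cap B|\le1+\log^*T+8(G+8)$. Taking expectations and applying Lemma A.2 proves (i).

**Symmetric oracles.** Let $c$ be a positive integer constant, chosen below. Put
$$B'=\{u\in B:d(u)\ge c\},\qquad W=|U\cap B'|,\qquad f_u=\min\{1,2^{-c}V_u\}.$$
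Since $|U\cap B|\le W+c$, it suffices to prove $\mathbb E[W]=O(1)$.

*Step 1: decorrelation.* For $v<u$ in $B$, let $\zeta_{v,u}=\mathbb E[f_u\mid\mathcal F_v]-\mathbb E[f_u]$. Averaging $f_u$ over the oracle's fresh randomness gives a symmetric function $g$ of $2^u$ samples, with values in $[0,1]$.

Split these samples into $2^{u-v}$ groups of size $2^v$. The conditional expectations of $g-\mathbb E[g]$ given the individual groups are its projections onto mutually orthogonal subspaces. By symmetry, each is distributed as $\zeta_{v,u}$. Bessel's inequality therefore gives
$$\mathbb E[\zeta_{v,u}^2]\le2^{-(u-v)}.\tag{7}$$

*Step 2: the next update position.* Let $p_{v,u}=\Pr(r(v)=u\mid\mathcal F_v)$ and $y_u=2^uL(2^v)/\lambda$. For $u\ge v+2$, the event $r(v)=u$ requires test $u$ to fire and test $u-1$ not to fire. Lemma A.1(a) gives $p_{v,u}\le\min\{y_u,e^{1/2-y_u/8}\}$. Since $y_u$ doubles with $u$, there is a universal $C_1$ with
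$$\sum_{u>v}\sqrt{p_{v,u}}\le C_1.\tag{8}$$

*Step 3: counting.* Every $v\in U\cap B'$ except the last two has its successor $u=r(v)$ in $B'$, with $e(u)\ge c$. By (4),
$$\mathbb E[W]\le2+\sum_{v<u\text{ in }B'}\mathbb E\big[\mathbf 1\{v\in U,\ r(v)=u\}\,f_u\big].$$
The pairs with $u-v\le d(u)$ contribute at most $\sum_{d\ge1}d\,2^{-d}=2$, because $\Pr(r(v)=u)\le2^{-d(u)}$.

For each remaining pair, condition on $\mathcal F_v$ and apply the Cauchy–Schwarz inequality. Using $f_u^2\le f_u$, $\mathbb E[f_u]\le2^{-c}$, and (7), its term is at most
$$\mathbb E\Big[\mathbf 1\{v\in U\}\sqrt{p_{v,u}}\,\sqrt{2^{-c}+|\zeta_{v,u}|}\Big]\le2^{-c/2}\,\mathbb E\big[\mathbf 1\{v\in U\}\sqrt{p_{v,u}}\big]+2^{-(u-v)/4}.$$
Summing and using (8),
$$\mathbb E[W]\le4+C_12^{-c/2}\,\mathbb E[W]+\sum_{d\ge1}\sum_{n>d}2^{-n/4}.$$
The double sum converges. Choosing $c$ with $C_12^{-c/2}\le1/2$ gives $\mathbb E[W]=O(1)$, and Lemma A.2 proves (ii). ∎

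## C Proof of Theorem 3.4

Let $\Gamma=2(K+G)+30$. At most $8\Gamma$ updates in $B$ have $d(u)\le8\Gamma$. Since $\log^*(q+8)\ge\log^*\lambda-1$, Lemma A.4 shows that at most $\log^*T-\log^*\lambda+2$ have $d(u)>M$. We prove that at most $2K+2$ updates satisfy
$$8\Gamma<d(u)\le M.\tag{9}$$
The theorem then follows from Lemmas A.2 and A.3. We will use the inequality $2\log x\le x/2+3$ for $x>0$.

Suppose that $2K+3$ updates satisfy (9). Such updates are consecutive. Among them we can therefore find consecutive updates $u_{-1},u_0,\dots,u_{K+1}$, where $u_k$ was scheduled with counter value $k$ for $0\le k\le K$, and $u_{K+1}$ with counter value $0$.

**Step 1: the end of the block is within the look-ahead range.** Since $u_0=r(u_{-1})$, inequality (6) gives
$$d(u_0)\le2\log M+3+G\le q/2+3G/2+16\le q/2+\Gamma.$$
As $\Gamma<d(u_0)/8$, this forces $d(u_0)<q$.

For $u\in\{u_0,\dots,u_K\}$, we have $d(u)>8\Gamma\ge256$, so (6) gives $e(u)\le d(u)/2$. The window used after updating at $u$ thus satisfies
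$$w=\min\{d(u)-e(u),\ q+1\}\ge d(u)/2.\tag{10}$$

**Step 2: each update gains one level of the hierarchy.** We show by induction that
$$e(u_k)\le A_k^{-1}(d(u_k))+\Gamma\qquad(1\le k\le K).\tag{11}$$
Let $w$ and $D=A_k(j)$ be the window and spacing used to schedule $u_k$, so that $w<A_k(j+1)$. We first check that
$$d(u_k)\le(\Gamma+3)D.\tag{12}$$
For $k=1$, (10) gives $d(u_1)\le d(u_0)\le2w<4D$. For $k\ge2$, it gives
$$d(u_{k-1})\le2w<2A_{k-1}(D)\le A_{k-1}(D+1).$$
The induction hypothesis then yields $e(u_{k-1})\le D+1+\Gamma$. Rounding loses fewer than $D$ positions, so $d(u_k)\le2D+1+\Gamma$. This proves (12).

Now put $j'=\min\{j,A_k^{-1}(d(u_k))\}$ and $m=\lceil\log(\Gamma+3)\rceil$. All spacings are powers of two, so $A_k(j')$ divides $u_k$. Moreover, $d(u_k)\le2^mA_k(j')$. This follows from (12) if $j'=j$, and from the definition of $A_k^{-1}$ otherwise. By (5),
$$e(u_k)\le j'+K+G+2\log(\Gamma+3)+2\le j'+\Big(\frac\Gamma2-15\Big)+\frac{\Gamma+3}2+5\le j'+\Gamma.$$
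This proves (11).

**Step 3: contradiction.** We have $u_{K+1}=r(u_K)$ and $A_K(K)\ge T\ge d(u_K)$. Hence (11) gives
$$d(u_{K+1})=e(u_K)\le K+\Gamma\le8\Gamma,$$
contradicting (9). ∎

## D Proof of Theorem 3.5

### D.1 Staircases with holes

Let $X$ be uniform on $[0,1)$ and let $Y=0$. Let $\mathcal H$ consist of the indicators of the sets $[0,\epsilon)\setminus F$, where $\epsilon\in[0,1]$ and $F$ is finite.

Put $\Lambda=\lceil\lambda\rceil$, $t_0=1$, and $t_u=\Lambda2^u$ for $u\ge1$. A time $t$ has *level* $u$ if $t_u\le t<t_{u+1}$. A *profile* $\epsilon$ assigns a number in $[0,1]$ to each level. It defines the predictors
$$\hat h_0\equiv1,\qquad \hat h_t=\mathbf 1_{[0,\epsilon(u))\setminus\{X_1,\dots,X_t\}}\quad\text{for $t$ of level $u$}.$$
Each is an ERM, and the latter has risk $\epsilon(u)$.

Almost surely, the behavior of $\Phi$ is a function of the profile, the inputs $X_2,X_3,\dots$, and its own coins. We call it the *run on $\epsilon$*. Runs on different profiles use the same inputs and coins. The *charge* of a run is the sum of its payments and the risks of the predictors used in each round. Its expectation equals the cost.

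A *$k$-step staircase below $N$* is specified by integers
$$0=s_0<s_1\le r_1<s_2\le r_2<\dots<s_k\le r_k<N.$$
Its profile is $\sigma(u)=2^{-r_i}$ for $s_{i-1}\le u<s_i$, and $\sigma(u)=0$ for $u\ge s_k$. For a set $J$ of levels, called *holes*, let $\sigma_J$ equal zero on $J$ and $\sigma$ elsewhere.

**Lemma D.1.** *Let $(\theta,\sigma,J)$ be a finitely supported random triple, independent of the inputs and coins. Suppose that $\theta$ determines integers $1\le N_0<N$ with $2^{N+1}<\log T$, and that $\sigma$ is a $k$-step staircase below $N$ with $s_1\ge N_0$. Assume:*

*(a) $\mathbb E[\sigma_J(u)\mid\theta]\le2^{-N}$ for $N_0\le u<N$.*

*(b) With probability at least $1/4$, none of the first $k$ updates of the run on $\sigma$ has its level in $J$.*

*Then some deterministic ERM oracle gives a monotone environment with $\mathrm{OPT}\le9\lambda$ and $\mathrm{Cost}(\Phi)\ge k\lambda/8$.*

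*Proof.* Fix $\theta$. Let $\phi(u)$ equal $2^{-N_0}$ for $u<N_0$, equal $2^{-N}$ for $N_0\le u<N$, and equal zero for $u\ge N$. Assumption (a) and the inequalities $N_0\le r_1$ and $s_k<N$ give $\mathbb E[\sigma_J\mid\theta]\le\phi\le1/2$ at every level.

The oracle $\mathcal O_\theta$ uses $X_1$ as a source of randomness to select a profile. With probability $1/2$, it draws $\sigma_J$ from its conditional law given $\theta$. Otherwise, it uses $2\phi-\mathbb E[\sigma_J\mid\theta]$. Its expected profile is exactly $\phi$, so the environment is monotone. We have $t_N\le2^{N+1}\lambda<T$, and updating at $1,t_{N_0},t_N$ costs at most $4\lambda+1+2\Lambda\le9\lambda$.

Every run on $\sigma$ has charge at least $k\lambda$. Indeed, for each $i$, either it pays for an update at a level in $[s_i,r_i]$, or it uses a predictor of risk at least $2^{-r_i}$ in all $\Lambda2^{r_i}$ rounds of $(t_{r_i},t_{r_i+1}]$.

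On the event in (b), the runs on $\sigma_J$ and $\sigma$ agree until the $k$-th update, or throughout if there are fewer updates. In both cases the run on $\sigma_J$ has charge at least $k\lambda$. The cost under $\mathcal O_\theta$, averaged over $\theta$, is thus at least $k\lambda/8$. Some value of $\theta$ attains this bound. ∎

We give one construction for each term of the theorem. When a term is bounded by a constant, the oracle that always outputs zero suffices, since every rule pays at least $\lambda$. Taking the better of the two constructions then proves the lower bound.

### D.2 The inverse-Ackermann term

**A tree of intervals.** Write $F^{(n)}$ for the $n$-th iterate of $F$, and define
$$F_0(x)=2x,\qquad F_{j+1}(x)=F_j^{(4^x)}(x+1).$$
The tree $\mathcal T_j(x)$ has a root with *label* $x$ and *span* $[x,F_j(x))$. If $j=0$, the root is a leaf. Otherwise it has the $4^x$ subtrees
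$$\mathcal T_{j-1}\big(F_{j-1}^{(i)}(x+1)\big),\qquad0\le i<4^x,$$
whose spans partition $[x+1,F_j(x))$. In particular, nodes of equal height have disjoint spans.

**The construction.** Fix $k\ge5$. Put $\Delta_1=k$, $\Delta_{a+1}=F_{k-1}(\Delta_a)$, and $D=\Delta_{2k+1}$. Draw $\theta=(a,N)$ uniformly from $\{1,\dots,2k\}\times\{2D+1,\dots,4D\}$, and set $N_0=N-\Delta_{a+1}$.

Descend from the root of $\mathcal T_{k-1}(\Delta_a)$ by choosing uniformly random children. Let $\Delta_a=x_k<\dots<x_1$ be the labels encountered. Define
$$r_i=N-x_i,\qquad s_1=N-2x_1+1,\qquad s_i=r_{i-1}+1\ \ (i\ge2),\qquad J=[N_0,s_1).$$
The leaf's span lies inside the root's span, so $2x_1\le\Delta_{a+1}$ and $s_1>N_0$.

**Condition (a).** Let $N_0\le u<N$. If $\sigma_J(u)>0$, then $u\in[s_i,r_i]$ for some $1\le i<k$. In that case $N-u$ lies in the span of the path node labeled $x_i$, and $\sigma_J(u)=2^{x_{i+1}-N}$.

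For each $i$, at most one node of height $i-1$ has $N-u$ in its span. If its parent has label $x$, the path visits it with probability at most $4^{-x}$. Every label is at least $k$, so
$$\mathbb E[\sigma_J(u)\mid\theta]\le k\,2^{-k}\,2^{-N}\le2^{-N}.$$

**Condition (b).** At levels below $s_1$, the run on $\sigma$ agrees with the run on the constant profile $2^{-r_1}$. The latter depends on the construction only through $r_1$. Every $w\in J$ satisfies
$$\Delta_a\le r_1-w<\Delta_{a+1}.$$
These ranges are disjoint. Given $r_1$, the inputs, and the coins, the first $k$ updates can therefore meet $J$ for at most $k$ values of $a$.

Given $a$ and the path, $r_1$ takes each value in $(2D,3D]$ with probability $1/(2D)$, because $x_1<D$. So the event $2D<r_1\le3D$ has probability $1/2$. Conditionally on it, $a$ is uniform on $2k$ values and independent of $r_1$. This proves (b).

**The horizon.** We claim that $F_j(x)\le A_{2j+1}(x)$ for all $x\ge5$. This is clear for $j=0$. Suppose that $F_j\le A_m$ on this range. Since $x+1\le A_m^{(x)}(1)$ and $4^x+x\le A_2(x-1)\le A_{m+2}(x-1)$, we obtain
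$$F_{j+1}(x)\le A_m^{(4^x+x)}(1)=A_{m+1}(4^x+x)\le A_{m+2}(x).$$
This proves the claim. Hence $6\le D\le F_k(k)\le A_{2k+1}(k)$, and
$$2^{2^{N+1}}\le2^{2^{4D+1}}\le A_2(D)\le A_{2k+1}(A_{2k+1}(k))\le A_{2k+2}(2k+2).$$
The last quantity is less than $T$ whenever $2k+2<\mathrm{Ack}^{-1}(T)$. Lemma D.1 therefore applies with $k=\lfloor(\mathrm{Ack}^{-1}(T)-3)/2\rfloor$, provided this is at least five.

### D.3 The iterated-logarithm term

**The construction.** Fix $k\ge2$ and let $b=\lceil\log(8k\Lambda)\rceil$. Put $D_k=b$. For $i=k-1,\dots,0$, put
$$W_i=4^{D_{i+1}},\qquad D_i=W_i^{8k^2+1}.$$
Independently for each $0\le i<k$, draw $a_i$ uniformly from $\{1,\dots,8k^2\}$, set $\Delta_i=W_i^{a_i}$, and draw $x_i$ uniformly from the integers in $(W_i\Delta_i/2,\,W_i\Delta_i]$. Let $x_k=1$, so that $x_i\le D_i$ for every $i$.

Take $\theta=(a_0,x_0)$, $N=x_0$, and $N_0=\Delta_0+1$. Define
$$r_i=x_0-x_i\ \ (i\ge0),\qquad s_i=r_i-b\ \ (i\ge1),\qquad J=\bigcup_{i=0}^{k-1}(r_i+\Delta_i,\ s_{i+1}).$$
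Both $b$ and $x_{i+1}$ are at most $D_{i+1}<\Delta_i$. Hence $s_{i+1}-r_i=x_i-x_{i+1}-b>\Delta_i$. These parameters therefore define a staircase with $s_1\ge N_0$.

**Condition (a).** Let $N_0\le u<N$. If $\sigma_J(u)>0$, then $u\in[r_i-b,r_i+\Delta_i]$ for some $1\le i<k$, and $\sigma_J(u)\le2^{D_{i+1}-N}$. Given $\theta$ and $a_i$, this restricts $x_i$ to at most $2\Delta_i$ of its $W_i\Delta_i/2$ values. Thus
$$\mathbb E[\sigma_J(u)\mid\theta]\le\sum_{i=1}^{k-1}\frac4{W_i}\,2^{D_{i+1}-N}\le4k\,2^{-b}\,2^{-N}\le2^{-N}.$$

**Condition (b).** Let $Q$ be the event that $X_t\ge2^{-r_j}$ for all $1\le j\le k$ and $2\le t\le t_{s_j}$. Then $\Pr(Q^c)\le k\Lambda2^{-b}\le1/8$.

For $0\le i<k$, let $\sigma^i$ equal $\sigma$ below level $s_i$ and zero elsewhere. This profile is a function of $(r_1,\dots,r_i)$. On $Q$, predictors trained at levels in $[s_i,s_{i+1})$ show no loss up to time $t_{s_{i+1}}$ under either profile. The runs on $\sigma$ and $\sigma^i$ then make the same updates at levels below $s_{i+1}$.

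Let $E_i$ be the event that one of the first $k$ updates of the run on $\sigma^i$ has a level $w$ with
$$W_i^{a_i}<w-r_i\le W_i^{a_i+1}.$$
Every level in the $i$-th hole satisfies these inequalities. So on $Q$, the event in (b) can fail only if some $E_i$ occurs.

The displayed ranges are disjoint for different values of $a_i$. If $(r_1,\dots,r_i)$ were independent of $a_i$, we would have $\Pr(E_i)\le1/(8k)$. To bound the dependence, condition on $(a_i,x_i)$. The vector $(r_1,\dots,r_i)$ is a fixed function of $(x_j-x_i)_{j<i}$. Shifting $x_j$ by $x_i\le D_{j+1}$ changes its law in total variation by at most
$$\frac{2D_{j+1}}{W_j^2}\le4^{-b}\le\frac1{64k^2}.$$
The law of the unshifted vector $(x_j)_{j<i}$ does not depend on $(a_i,x_i)$. It follows that $\Pr(E_i)\le1/(8k)+1/(64k)$. The total failure probability is at most $1/8+1/8+1/64$, which proves (b).

**The horizon.** Since $D_{i+1}\ge4$ and $16k^2+2\le4^{D_{i+1}}$,
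$$D_i=2^{(16k^2+2)D_{i+1}}\le2^{2^{2^{D_{i+1}}}}.$$
As $N\le D_0$ and $b\le\log\lambda+\log k+5$, we obtain
$$\log^*\big(2^{2^{N+1}}\big)\le3k+3+\log^*b\le4k+\log^*\lambda+O(1).$$
Lemma D.1 therefore applies with $k=\lfloor(\log^*T-\log^*\lambda)/4\rfloor-O(1)$, provided this is at least two.

Together with Section D.2, this proves the lower bound. The formula for $\mathrm{CR}(T,\lambda)$ follows by combining it with Theorem 3.4. ∎
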